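# Combinatorial Bandit with Saturating Causal Rewards: Reaching the Optimum from the Payoff Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent stimulates at most $s$ of $N$ nodes in an unknown causal network, and the effects saturate: a node that is reached twice counts once. Influence maximization and maximum coverage are problems of this kind. Existing policies either observe the propagation in detail or compete with a greedy solution, which may earn only a $1-1/e$ fraction of the optimum. We show how to compete with the optimum itself from the noisy total payoff. The network may be random and cyclic, with hidden nodes and arbitrary confounding. Our policy learns the value of every feasible set in a number of rounds polynomial in $N$, the inverse accuracy, and an effective dimension of the network.

For a fixed network, or one with polynomially many hidden regimes, the regret is $\tilde O(T^{2/3})$ times a polynomial in the network size, and the exponent $2/3$ is optimal. For independent cascades of bounded depth, $N^{\Theta(\log N)}$ rounds are necessary and sufficient for inverse polynomial accuracy. For every network, and hence every coverage function, $\exp(\tilde O(N^{1/3}))$ rounds suffice.

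## 1 Introduction

In a multi-armed bandit problem, an agent repeatedly picks an action and learns only from the rewards that follow. Her *regret* is what she loses by not knowing the best action from the start. In the combinatorial version [Chen et al., 2013], an action is a set of *base arms*, called a *super arm*. There are too many super arms to try one by one, so she must use the structure that relates their payoffs.

Nourani-Koliji et al. [2022] obtain this structure from an unknown causal network. Their goal is to find the $s$ nodes that contribute most to its total output, such as the regions that drive an epidemic. Their analysis assumes a linear, acyclic, error-free model with a known order, in which the output of every node is observed. Contagion differs in several ways. Its effects overlap, its network is random and has cycles, and often only an aggregate count is reported. Overlap makes the payoff submodular, and beating the greedy ratio for general submodular functions takes superpolynomially many evaluations, even without noise [Nemhauser and Wolsey, 1978].

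In this paper, we show that the payoffs generated by a saturating network are much easier than general submodular functions. We propose a policy, SPLICE-UCB, that sees only the total payoff and is valid for every such network. Its cost is polynomial in an effective dimension that it does not need to know (Theorem 1). A closely related dimension is a lower bound on every instance (Theorem 2). The consequences are as follows, where $n$ counts all nodes, including hidden ones.

| Network | Upper bound | Lower bound |
|---|---|---|
| At most $L$ hidden regimes | regret $\mathrm{poly}(n,L)\,\tilde O(T^{2/3})$ | regret $T^{2/3}/(16s)$ for $T\le 8^s$ |
| Independent cascade, bounded depth, $n\le \mathrm{poly}(N)$ | $N^{O(\log N)}$ rounds | $N^{\Omega(\log N)}$ rounds |
| Arbitrary | $\exp(\tilde O(N^{1/3}))$ rounds | $N^{\Omega(\log N)}$ rounds |

Regret is measured against the true optimum, and the numbers of rounds are for inverse polynomial accuracy.

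Earlier work needs richer feedback or a weaker benchmark. Causal bandit policies for unknown graphs assume acyclicity and observe the individual variables [Feng et al., 2023; Yan and Tajer, 2024]. Policies for online influence maximization observe edges [Wang and Chen, 2017] or activation times [Zhang et al., 2022]. With the payoff alone, Streeter and Golovin [2008] and Nie et al. [2022] obtain regret of order $T^{2/3}$ against $1-1/e$ times the optimum. Tajdini et al. [2024] determine the minimax rate against a greedy benchmark.

The closest results concern learning coverage functions. Chakrabarty and Huang [2012] reconstruct one with a small universe from *exact* values on sets of *unrestricted* size. Partial identification [Wigderson and Yehudayoff, 2012] tolerates noise for distributions with small support, at quasi-polynomial cost. Feldman and Kothari [2014] learn the values of most sets under a product distribution, which need not include the best set. For arbitrary coverage functions, approximate inclusion–exclusion [Linial and Nisan, 1990; Kahn et al., 1996] uses $N^{\tilde O(\sqrt s)}$ values. This is $\exp(\tilde O(\sqrt N))$ for large budgets.

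Our proof draws on several known ideas. Growing a table of prefixes and suffixes comes from automata learning [Beimel et al., 2000; Liu and Moitra, 2025]. Testing a linear relation through its square underlies the flat extension theorem of Curto and Fialkow [1996]. Approximating a conjunction through its prefixes appears in the proof of Bazzi's theorem by Razborov [2009]. The new step is Lemma 1, which certifies the value of an unplayed super arm from noisy payoffs of other feasible super arms.

Section 2 formulates the problem and Section 3 presents the policy. Section 4 states the general guarantees, and Section 5 applies them to three classes of networks. Section 6 concludes. Proofs are in the appendices.

## 2 Problem Formulation

The network has vertex set $[n]$. Its first $N$ vertices are the base arms, and the others cannot be selected. Given a budget $2\le s\le N$, the set of super arms is
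$$\mathcal X=\{S\subseteq[N]:|S|\le s\}.$$

At each time $t$, a weighted adjacency matrix $\mathbf A_t\in[0,1]^{n\times n}$ and a vector of instantaneous rewards $\mathbf b_t\in[0,1]^N$ are drawn. The pairs $(\mathbf A_t,\mathbf b_t)$ are i.i.d. over time. Their law is unknown and arbitrary, so the graph may have cycles and all entries may be dependent.

The agent selects $S_t\in\mathcal X$. The exogenous input is $\mathbf z_t[i]=\mathbf b_t[i]$ for $i\in S_t$, and zero elsewhere. The output $\mathbf y_t$ is the smallest solution of
$$\mathbf y_t[i]=\max\Big\{\mathbf z_t[i],\ \max_j \mathbf A_t[i,j]\,\mathbf y_t[j]\Big\},\qquad i\in[n]. \tag{1}$$
This is the structural equation of Nourani-Koliji et al. [2022] with sums replaced by maxima, that is, a max-linear model [Gissibl and Klüppelberg, 2018].

Let $\mathbf W_t[i,j]$ be the largest product of weights along a simple path from $j$ to $i$. It equals $1$ if $i=j$, and $0$ if there is no path. Then
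$$\mathbf y_t[i]=\max_{j\in S_t}\mathbf W_t[i,j]\,\mathbf b_t[j]. \tag{2}$$

The agent observes only a payoff $r_t\in[0,1]$. Given the past and $S_t=S$, its mean is $\mu(S)=\mathbb E[\mathbf c^\top\mathbf y_t]$, where $\mathbf c$ is an unknown probability vector. The expected regret is
$$\mathcal R_T=T\max_{S\in\mathcal X}\mu(S)-\mathbb E\sum_{t=1}^T\mu(S_t).$$

We rewrite $\mu$ using reverse reachable sets [Borgs et al., 2014]. For $S,B\subseteq[N]$ and a distribution $\nu$ on subsets of $[N]$, define
$$\phi_S(B)=\mathbb 1\{B\cap S=\emptyset\},\qquad f_\nu(S)=1-\mathbb E_\nu\phi_S .$$
Draw $(\mathbf A,\mathbf b)$, a vertex $I\sim\mathbf c$, and a uniform $\theta\in[0,1]$ independently. Let $\nu^*$ be the law of
$$B=\{j\in[N]:\mathbf W[I,j]\,\mathbf b[j]>\theta\}. \tag{3}$$
By (2), $\phi_S(B)=\mathbb 1\{\mathbf y[I]\le\theta\}$, and so $\mu=f_{\nu^*}$.

**Remark 1.** The functions $f_\nu$ are the normalized coverage functions, and each arises from (1). To see this, take $\mathbf b=\mathbf 1$ and, for each set $B$ in the support of $\nu$, add a vertex of weight $\nu(B)$ with unit edges from $B$. The model also contains facility location and influence maximization under every live-edge distribution [Kempe et al., 2003].

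## 3 Decision-Making Strategy

The policy does not estimate $\mathbf A_t$, which the payoffs do not identify. It learns how the effects of different sets overlap, and then commits to a maximizer of an upper confidence bound.

### 3.1 Learning the Overlaps

Since $\phi_S\phi_Q=\phi_{S\cup Q}$, payoffs are inner products:
$$\langle\phi_S,\phi_Q\rangle_{L^2(\nu^*)}=1-\mu(S\cup Q).$$
The agent can therefore measure the norm of a linear combination of the $\phi_Q$ by playing pairwise unions. If this norm is small, it remains small after multiplication by any $\phi_R$. One tested relation thus holds in exponentially many untested contexts.

To keep the unions feasible, we work with halves. List $S\in\mathcal X$ in increasing order and let $h=\lfloor |S|/2\rfloor$. The *halves* $S'$ and $S''$ consist of its first $h$ and last $h$ elements. The *pieces* of $S$ are the nonempty prefixes and suffixes of its halves. There are at most four pieces of each cardinality.

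The policy keeps a family $\mathcal K$ of *anchors*, which always contains $\emptyset$. Its *probes* are the feasible splices of anchors:
$$\mathcal P(\mathcal K)=\mathcal X\cap\{Q_1\cup Q_2\cup Q_3\cup Y:\ Q_1,Q_2,Q_3\in\mathcal K,\ Y\subseteq[N],\ |Y|\le2\}.$$
Given empirical means $\hat\mu$ and a tolerance $\eta$, let $\mathcal C$ be the set of all distributions $\nu$ with $|f_\nu(Q)-\hat\mu(Q)|\le\eta$ for every probe $Q$. The confidence bounds are
$$\overline\mu(S)=\max_{\nu\in\mathcal C}f_\nu(S),\qquad \underline\mu(S)=\min_{\nu\in\mathcal C}f_\nu(S). \tag{4}$$
If $\mathcal C$ is empty, both are set to zero.

### 3.2 SPLICE-UCB Algorithm

> **Algorithm 1: Learning phase of SPLICE-UCB**
>
> **Input:** accuracy $\epsilon$ and confidence $\delta$.
>
> Set $\mathcal K=\{\emptyset\}$. For $k=1,2,\dots$:
>
> 1. Set $\eta=\epsilon/(400s^2k^{3/2})$.
> 2. Play each probe $\lceil\eta^{-2}\ln(4k^2|\mathcal P(\mathcal K)|/\delta)\rceil$ times, and let $\hat\mu$ be the averages of these payoffs.
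> 3. Compute (4). If $\overline\mu(S)-\underline\mu(S)\le\epsilon$ for all $S\in\mathcal X$, return $\overline\mu$.
> 4. Otherwise, choose an $S$ that violates this inequality and add its pieces to $\mathcal K$.

For a horizon $T\ge2$, SPLICE-UCB runs Algorithm 1 with $\delta=T^{-2}$ and $\epsilon=2^{-1},2^{-2},\dots$ in turn. It stops exploring after the first round $t$ with $t\ge2^{-j}T$, where $j$ is the number of completed runs. In the remaining rounds it plays a maximizer of the last returned $\overline\mu$.

**Remark 2.** The policy needs only $N$, $s$ and $T$. Our guarantees concern the number of rounds, and we do not claim that steps 3 and 4 run in polynomial time. Finding the best super arm is NP-hard even when the network is known [Kempe et al., 2003].

## 4 Theoretical Analysis

For $p\in\{1,2\}$ and $\xi>0$, the *effective dimension* $d_p(\xi)$ is the least $d\ge1$ such that some $d$-dimensional subspace of $L^p(\nu^*)$ is within distance $\xi$ of every $\phi_S$, $S\in\mathcal X$. The subspace may depend on the unknown network in any way. For a sufficiently large absolute constant $C$, define
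$$\tau(\epsilon,\delta)=\frac{C\,N^2s^{14}d^7}{\epsilon^2}\,\ln^8\frac{Nd}{\epsilon\delta},\qquad\text{where } d=d_2\Big(\frac{\epsilon}{60s}\Big).$$
We have not optimized the exponents of $N$, $s$ and $d$.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2]$. On every network, with probability at least $1-\delta$, Algorithm 1 stops within $\tau(\epsilon,\delta)$ rounds and its output satisfies*
$$\mu(S)\le\overline\mu(S)\le\mu(S)+\epsilon\qquad\text{for all }S\in\mathcal X.$$
*Moreover, SPLICE-UCB has*
$$\mathcal R_T\le\min_{j\ge1}\big\{4\tau(2^{-j},T^{-2})+2^{1-j}T\big\}+3.$$

*Proof.* See Appendix A. ∎

Dependence on such a dimension is necessary on each individual network.

**Theorem 2.** *Suppose that, on every network, a procedure estimates $\mu$ within $\epsilon$ on all of $\mathcal X$ with probability at least $2/3$. Then, on every network with Bernoulli payoffs, its expected number of rounds is at least $(d_1(4\epsilon)-1)/8$.*

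*Proof.* See Appendix B. ∎

## 5 Analysis of Three Network Classes

### 5.1 Networks with Hidden Regimes

Suppose that $(\mathbf A_t,\mathbf b_t)$ takes at most $L$ values, with arbitrary unknown probabilities. The case $L=1$ already includes weighted maximum coverage and facility location.

**Theorem 3.**

*(i) If $\nu^*$ has at most $m$ atoms, then SPLICE-UCB has*
$$\mathcal R_T=\tilde O\big((N^2s^{14}m^7)^{1/3}\,T^{2/3}\big).$$
*With $L$ regimes, one can take $m=LnN+1$.*

*(ii) Let $s\ge3$, $N=2s$ and $T\le8^s$. Every policy has $\mathcal R_T\ge T^{2/3}/(16s)$ on some network with $L=1$ and $n\le4s+2$.*

*Proof.* See Appendix C. ∎

Hence $2/3$ is the optimal exponent of $T$ among bounds that are polynomial in the network size.

### 5.2 Networks with Independent Mechanisms

A network has *independent mechanisms* in either of two cases:

- All entries of $\mathbf A_t$ and $\mathbf b_t$ are mutually independent. This includes the independent cascade model.
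- We have $\mathbf b_t=\mathbf 1$, and the rows of $\mathbf A_t$ are independent, each being zero or a standard basis vector. This is the linear threshold model.

Call an edge *random* if its weight is not almost surely constant. Let $\mathbf y^{(D)}$ be the output (2) computed only from paths with at most $D$ random edges, and define
$$\gamma(D)=\max_{S\in\mathcal X}\mathbb E\big[\mathbf c^\top(\mathbf y-\mathbf y^{(D)})\big].$$

A fixed network with independent instantaneous rewards has $\gamma(0)=0$, whatever its depth. Probabilistic maximum coverage has $\gamma(1)=0$. If every row of $\mathbb E\mathbf A_t$ sums to at most $\lambda<1$, then $\gamma(D)\le\lambda^{D+1}$. Indeed, an omitted path weighs no more than its last $D+1$ edges, which lie in distinct rows, and we can sum the expected weights of these segments.

**Theorem 4.**

*(i) If the mechanisms are independent and $\gamma(D)\le(\epsilon/(200s))^2$, then*
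$$\tau(\epsilon,1/3)\le(n/\epsilon)^{O((D+1)\ln(s/\epsilon))}.$$

*(ii) Let $N\ge10$, $1\le k\le s\le N/2$ and $\epsilon<\frac14\min\{1/s,2^{-k}\}$. Consider independent cascade networks with $n\le N+2^{k-1}+2$ and no path longer than one edge. A procedure that finds an $\epsilon$-optimal super arm with probability at least $2/3$ on all of them needs at least $\binom{N-s+k}{k}$ rounds in the worst case.*

*Proof.* See Appendix D. ∎

Take bounded depth, polynomial $n$, $\log_2N\le s\le N/2$, and $\epsilon=N^{-a}$ for a constant $a>1$. With $k=\lfloor\log_2N\rfloor$, the two parts show that the worst-case number of rounds is $N^{\Theta(\log N)}$.

### 5.3 Arbitrary Networks

**Theorem 5.** *Every network, with any number of hidden vertices, satisfies*
$$\tau(\epsilon,1/3)\le\exp\big(O(N^{1/3}\ln^2(N/\epsilon))\big).$$

*Proof.* See Appendix E. ∎

**Remark 3.** We do not close the gap between Theorems 4(ii) and 5. A quasi-polynomial bound on $d_2(0.1)$ for all networks would rule out Arthur–Merlin communication protocols of polylogarithmic cost for the inner product function. To our knowledge, that problem is open [Göös et al., 2018].

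To see the implication, take a protocol of cost $\log_2N$ and error $0.01$ on $\ell$-bit inputs. It yields a union of $N$ rectangles that is correct on $99\%$ of the input pairs. Let $B$ list the rectangles that meet a uniformly random row, let $S$ list those that meet a given column, and take $s=N$. The Hadamard matrix is then within normalized Frobenius distance $0.4$ of a matrix of rank $d_2(0.1)+1$. This forces $d_2(0.1)+1\ge0.84\cdot2^\ell$.

## 6 Conclusion

We studied combinatorial bandits whose rewards propagate and saturate in an unknown network, with the total payoff as the only feedback. One policy approaches the true optimum on every such network, at a cost polynomial in its effective dimension. It attains the optimal regret exponent for networks with few regimes, and quasi-polynomial cost, which is unavoidable, for shallow independent cascades. Three questions remain: the worst-case cost over all networks, the gap between $d_1$ and $d_2$, and whether $\ln(s/\epsilon)$ in Theorem 4 can be replaced by $\ln(1/\epsilon)$.

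## A Proof of Theorem 1

### A.1 Notations

Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. Fix an iteration $k$ of Algorithm 1 and put
$$\xi=\frac{\epsilon}{30s},\qquad\kappa=2\sqrt k,\qquad\rho^2=4\xi^2+8\kappa^2\eta .$$
The *weight* of an expansion $\sum_Qa_Q\phi_Q$ is $\sum_Q|a_Q|$. It bounds the function pointwise, and it is submultiplicative because $\phi_Q\phi_R=\phi_{Q\cup R}$.

A nonempty set $J$ is *represented* if there is a function
$$p_J=\sum_{Q\in\mathcal K,\ |Q|=|J|}a_Q\phi_Q\quad\text{with}\quad\sum_Q a_Q^2\le1\quad\text{and}\quad\|\phi_J-p_J\|_{\nu^*}\le\xi .$$
There are at most $4k$ anchors of each cardinality, so $p_J$ has weight at most $\kappa$. We set $p_\emptyset=1$ and $e_J=\phi_J-p_J$. These functions are used only in the analysis.

### A.2 Auxiliary Results

**Lemma 1.** *Let $\nu$ be any distribution with $|f_\nu(Q)-\mu(Q)|\le2\eta$ for every probe $Q$. If all pieces of $S\in\mathcal X$ are represented, then $|f_\nu(S)-\mu(S)|\le\epsilon/2$.*

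*Proof.* Let $\Lambda(g)=\mathbb E_\nu g-\mathbb E_{\nu^*}g$. We must bound $|\Lambda(\phi_S)|$. If $g$ has an expansion of weight $w$ that uses only probes, then
$$|\Lambda(g)|\le2\eta w. \tag{5}$$

*Step 1: the representations also hold under $\nu$.* Let $J$ be a piece. Build it one element at a time, as $\emptyset=J_0\subset J_1\subset\dots\subset J_r=J$. Use prefixes if $J$ is a prefix and suffixes otherwise, so that each $J_i$ with $i\ge1$ is a piece. Define
$$g_i=\phi_{J_i\setminus J_{i-1}}\,p_{J_{i-1}}-p_{J_i}=e_{J_i}-\phi_{J_i\setminus J_{i-1}}\,e_{J_{i-1}} .$$
The second expression gives $\|g_i\|_{\nu^*}\le2\xi$. By the first, $g_i^2$ has an expansion of weight at most $4\kappa^2$. Each set in this expansion is a union of two anchors and at most one base arm, and it has at most $2i\le s$ elements. It is therefore a probe, and (5) gives $\|g_i\|_\nu\le\rho$.

Telescoping gives the pointwise identity
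$$e_J=\sum_{i=1}^r g_i\,\phi_{J\setminus J_i}. \tag{6}$$
Since $0\le\phi_Q\le1$ for every $Q$ and $r\le s/2$, under both $\nu$ and $\nu^*$ we have
$$\|g_i\|\le\rho,\qquad\|e_J\|\le s\rho/2. \tag{7}$$

*Step 2: a bound linear in $\rho$.* Let $Z=S\setminus(S'\cup S'')$, so that $|Z|\le1$. Then
$$\phi_S=\phi_Z\big(p_{S'}p_{S''}+e_{S'}\phi_{S''}+\phi_{S'}e_{S''}-e_{S'}e_{S''}\big).$$
The first term expands in probes with weight at most $\kappa^2$. Apply (5) to it. To the other terms, apply (7) and the Cauchy–Schwarz inequality under each measure. This gives
$$|\Lambda(\phi_S)|\le2\kappa^2\eta+2s\rho+s^2\rho^2/2 .$$
Since $2\kappa^2\eta\le\rho^2/4$, the right side is at most $3s\rho$ when $s\rho\le1$. As $|\Lambda(\phi_S)|\le1$, in all cases
$$|\Lambda(\phi_S)|\le3s\rho. \tag{8}$$

*Step 3: a bound quadratic in $\rho$.* Now write
$$\phi_S=\phi_Z\big(p_{S'}p_{S''}+e_{S'}e_{S''}+e_{S'}p_{S''}+p_{S'}e_{S''}\big).$$
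The first two terms contribute at most $2\kappa^2\eta+s^2\rho^2/2$.

For the third term, apply (6) to the prefixes $J_i$ of $S'$. Each $S'\setminus J_i$ is a suffix of $S'$ or is empty, so
$$\phi_Ze_{S'}p_{S''}=\sum_{i=1}^h\phi_Z\,g_i\,p_{S'\setminus J_i}\,p_{S''}+\sum_{i=1}^h\phi_Z\,g_i\,e_{S'\setminus J_i}\,p_{S''}.$$
Each set in the expansion of the first sum is a union of three anchors and at most two base arms. Its size is at most $|Z|+i+(h-i)+h=|S|$, so it is a probe. This sum has weight at most $s\kappa^3$, and by (5) it contributes at most $2s\kappa^3\eta$.

In the second sum, $|p_{S''}|\le\kappa$ pointwise. By (7), the expectation of this sum under either measure is at most $\kappa s^2\rho^2/4$ in absolute value.

The fourth term is symmetric to the third. Using $\kappa^2\eta\le\rho^2/8$ and $s,\kappa\ge2$, we obtain
$$|\Lambda(\phi_S)|\le2\kappa^2\eta+\tfrac12s^2\rho^2+4s\kappa^3\eta+\kappa s^2\rho^2\le2\kappa s^2\rho^2. \tag{9}$$

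*Step 4: combining the bounds.* If $\kappa^2\eta\le\xi^2$, then $\rho^2\le12\xi^2$, and (8) is at most $11s\xi\le\epsilon/2$. Otherwise $\rho^2\le12\kappa^2\eta$, and (9) is at most $24s^2\kappa^3\eta=192\epsilon/400\le\epsilon/2$. ∎

The next lemma is a version of the information gain argument of Srinivas et al. [2010].

**Lemma 2.** *Let $0<\xi\le1$. Let $v_1,\dots,v_m$ be vectors of norm at most $1$ in a Hilbert space, each within $\xi/2$ of a common $d$-dimensional subspace. Suppose that, for every $i$,*
$$\sigma_i^2:=\min_a\Big\{\Big\|v_i-\sum_{l<i}a_lv_l\Big\|^2+\xi^2\sum_{l<i}a_l^2\Big\}>\xi^2 .$$
*Then $m\le5d\ln(5/\xi^2)$.*

*Proof.* Let $G$ be the Gram matrix. Taking successive Schur complements gives
$$\det(I+G/\xi^2)=\prod_i(1+\sigma_i^2/\xi^2)\ge2^m .$$
The eigenvalues of $G$ sum to at most $m$. By the Eckart–Young theorem, those after the $d$ largest sum to at most $m\xi^2/4$. Concavity of the logarithm gives
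$$m\ln2\le d\ln\Big(1+\frac{m}{d\xi^2}\Big)+\frac m4 .$$
With $u=m/d$, it follows that $0.44u\le\ln((1+u)/\xi^2)\le\ln(5/\xi^2)+u/5$. This proves the claim. ∎

### A.3 Proof

Condition on the history before iteration $k$. By the Azuma–Hoeffding inequality and a union bound, all estimates of that iteration are within $\eta$ of their means, except with probability $\delta/(2k^2)$. With probability at least $1-\delta$, this holds in every iteration. We work on that event.

Then $\nu^*\in\mathcal C$, so $\underline\mu\le\mu\le\overline\mu$. The stopping rule gives the claimed accuracy.

Every $\nu\in\mathcal C$ satisfies the hypothesis of Lemma 1. A set chosen in step 4 has confidence width greater than $\epsilon$, so one of its pieces is not represented. Record one such piece in each iteration.

Fix a cardinality, and let $v_1,v_2,\dots$ be the functions $\phi_J$ of the recorded pieces of that cardinality, in order. When a piece is recorded, all earlier ones are anchors. Hence $\sigma_i^2>\xi^2$, since otherwise that piece would be represented. Lemma 2 applies with $d=d_2(\xi/2)$. There are at most $s/2$ cardinalities, so the number of iterations is at most
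$$K=1+\tfrac52\,s\,d\ln(5/\xi^2).$$

Iteration $k$ has at most $2sk$ anchors and at most $(2sk)^3N^2$ probes. Each probe is played $O(s^4k^3\epsilon^{-2}\ln(Nk/\delta))$ times. The total number of rounds is $O(N^2s^7K^7\epsilon^{-2}\ln(NK/\delta))$, which is at most $\tau(\epsilon,\delta)$.

For the regret, put $\tau_i=\tau(2^{-i},T^{-2})$ and note that $\tau_{i+1}\ge4\tau_i$. At most $T$ runs are started, so all of them satisfy their guarantees with probability at least $1-1/T$.

On that event, suppose exploration stops at time $t$ with $j$ runs completed. The regret is at most $t+2^{-j}T\le2t$. For any $i\ge1$, the first $i$ runs take at most $2\tau_i$ rounds, so $t\le2\tau_i+2^{-i}T+1$. The failure event adds at most $1$ to the expected regret. ∎

## B Proof of Theorem 2

All our lower bounds use three standard facts:

- The divergence between the laws of two bandit histories is the expected sum of the divergences of the payoffs played. This also holds at stopping times [Kaufmann et al., 2016].
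- Pinsker's inequality: $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- For Bernoulli laws, $\mathrm{KL}(p,q)\le(p-q)^2/(q(1-q))$.

Let $\bar t<\infty$ be the expected number of rounds under $\nu^*$. Let $\psi_Q$ be $\phi_Q$ centered and scaled to unit norm in $L^2(\nu^*)$, with $\psi_Q=0$ if $\phi_Q$ is constant. The operator
$$\Sigma=\mathbb E\sum_t\psi_{S_t}\otimes\psi_{S_t}$$
has trace at most $\bar t$. Let $\mathcal U$ be spanned by the constants and by the eigenvectors with eigenvalue above $1/8$. Then $\dim\mathcal U\le8\bar t+1$.

Suppose that some $\phi_S$ has $L^1$ distance more than $4\epsilon$ from $\mathcal U$. By duality, there is a function $g\perp\mathcal U$ with $|g|\le1/2$ and $\langle g,\phi_S\rangle>2\epsilon$. Then $\nu=(1+g)\nu^*$ is a distribution with $|f_\nu(S)-\mu(S)|>2\epsilon$. By Remark 1, it comes from a network.

Since $\nu\ge\nu^*/2$, the divergence of the Bernoulli payoffs at $Q$ is at most $4\langle g,\psi_Q\rangle^2$. The total divergence is therefore at most $4\langle g,\Sigma g\rangle\le1/8$, and the total variation is at most $1/4$.

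The event that the estimate at $S$ is within $\epsilon$ of $\mu(S)$ has probability at least $2/3$ under $\nu^*$ and at most $1/3$ under $\nu$. This is a contradiction, so $d_1(4\epsilon)\le8\bar t+1$. ∎

## C Proof of Theorem 3

**(i)** The space $L^2(\nu^*)$ has dimension at most $m$, so $d_2(\xi)\le m$ for all $\xi$. In Theorem 1, take $2^{-j}$ of order $(N^2s^{14}m^7/T)^{1/3}$. If this exceeds $1/2$, use $\mathcal R_T\le T$. For fixed $(\mathbf A,\mathbf b,I)$, the sets (3) form a chain with at most $N$ nonempty members. This gives $m\le LnN+1$.

**(ii)** Label the base arms by pairs $(i,a)\in[s]\times\{0,1\}$, and use Bernoulli payoffs. For $x\in\{0,1\}^s$, call $S_x=\{(i,x_i):i\in[s]\}$ a *transversal*. Put $\Delta=T^{-1/3}/(4s)$.

Every instance gives mass $1/4$ to the set of all base arms and mass $1/(4s)$ to each pair $\{(i,0),(i,1)\}$. The null instance $\nu_0$ gives a further $(s-1)\Delta$ to the set of all base arms. For $z\in\{0,1\}^s$, the instance $\nu_z$ instead gives mass $\Delta$ to each of
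$$B_i^z=\{(l,1-z_l):l<i\}\cup\{(i,z_i)\},\qquad i\in[s].$$
The remaining mass is on $\emptyset$. By Remark 1, each instance is a fixed network with $n\le4s+2$.

A transversal $S_x$ misses $B_i^z$ exactly when $i$ is the first position at which $x$ and $z$ differ. The instances therefore have these properties:

- On transversals, $\nu_z$ and $\nu_0$ give the same payoff, except that $S_z$ gains $\Delta$ under $\nu_z$.
- Every other super arm misses a pair, so its gap is at least $1/(4s)\ge\Delta$ in every instance. Its payoffs under $\nu_0$ and $\nu_z$ differ by at most $s\Delta$.
- All nonempty super arms have means in $[1/4,3/4]$.

Suppose that the regret under $\nu_0$ is below $T^{2/3}/(16s)$. Under $\nu_0$, non-transversals are then played at most $T^{2/3}/4$ times in expectation. Also, some $S_z$ is played at most $2^{-s}T$ times in expectation. The divergence from $\nu_0$ to this $\nu_z$ is at most
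$$\frac{16}{3}\Big(\frac{T^{2/3}}4s^2\Delta^2+2^{-s}T\Delta^2\Big)\le\frac1{12}+\frac1{27}<\frac18 .$$
Under $\nu_z$, the set $S_z$ is thus played at most $T/8+T/4$ times in expectation. The regret is at least $5T\Delta/8>T^{2/3}/(16s)$. ∎

## D Proof of Theorem 4

### D.1 Auxiliary Results

We use a consequence of Håstad's switching lemma [O'Donnell, 2014, Section 4.4]. For an absolute constant $C_0$, every DNF of width $w$ on the uniform Boolean cube has Fourier weight at most $\alpha$ above degree $C_0w\ln(2/\alpha)$. A standard symmetrization extends this to all product spaces.

**Lemma 3.** *Let $F$ be the indicator of a union of events on a product probability space, each depending on at most $w$ coordinates. For $0<\xi\le1$, $F$ is within $L^2$ distance $\xi$ of a sum of functions that each depend on $O(w\ln(2/\xi))$ coordinates.*

*Proof.* Let $F=\sum_UF_U$ be the Efron–Stein decomposition. Draw independent points $\omega,\omega'$. For a bit vector $\sigma$, let $g(\sigma)$ be the value of $F$ at the point whose $i$th coordinate is $\omega_i$ or $\omega_i'$ according to $\sigma_i$. For fixed $\omega,\omega'$, the function $g$ is a DNF of width $w$. Moreover,
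$$\mathbb E[g(\sigma)g(\sigma')]=\sum_U\|F_U\|^2\,\mathbb 1\{\sigma_U=\sigma'_U\},$$
and so $\mathbb E\,\hat g(Y)^2=\sum_{U\supseteq Y}2^{-|U|}\|F_U\|^2$. At least half of the subsets of $U$ have size at least $|U|/2$. Therefore
$$\sum_{|U|>k}\|F_U\|^2\le2\,\mathbb E\sum_{|Y|>k/2}\hat g(Y)^2,$$
which is at most $\xi^2$ for $k=2C_0w\ln(4/\xi^2)$. ∎

### D.2 Proof

**(i)** We may assume $D\le n$. Put $\xi=\epsilon/(60s)$, so that $\gamma(D)\le\xi^2/8$, and let $q=\lceil8(D+2)/\xi^2\rceil$.

Round the random edge weights and the entries of $\mathbf b$ down to multiples of $1/q$. Round $\theta$ up to such a multiple $\tilde\theta$. Let $\tilde{\mathbf y}$ be $\mathbf y^{(D)}$ evaluated on the same paths with the rounded weights, and let $\tilde\phi_S=\mathbb 1\{\tilde{\mathbf y}[I]\le\tilde\theta\}$.

Rounding lowers each path product by at most $(D+1)/q$. The functions $\phi_S$ and $\tilde\phi_S$ differ only if $\tilde{\mathbf y}[I]-1/q\le\theta<\mathbf y[I]$. Hence
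$$\mathbb E(\phi_S-\tilde\phi_S)^2\le\gamma(D)+(D+2)/q\le\xi^2/4 .$$

Take as independent coordinates the rounded entries or, in the threshold case, the rows. There are at most $n^2+n$ coordinates, each with at most $n+q$ values. For fixed $(I,\tilde\theta)$, the function $1-\tilde\phi_S$ indicates a union over paths of events that each depend on at most $D+1$ coordinates.

Apply Lemma 3 with accuracy $\xi/2$ to each of the $nq$ values of $(I,\tilde\theta)$. Every $\phi_S$ is then within $\xi$ of one common space, of dimension at most
$$nq\,\big((n^2+n)(n+q)\big)^{O((D+1)\ln(2/\xi))}.$$
Conditional expectation given $B$ is a contraction that fixes $\phi_S$ and maps this space into $L^2(\nu^*)$. So the same expression bounds $d_2(\xi)$, and the claim follows from the definition of $\tau$.

**(ii)** We hide a parity, as in statistical query lower bounds for mixtures of subcubes [Chen and Moitra, 2019]. Use $\mathbf b=\mathbf 1$ and Bernoulli payoffs. Call $s-k$ of the base arms *mandatory*, and let $V$ be the set of the other $N-s+k$. For each $H\subseteq V$ with $|H|=k$, define a network as follows.

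- Each mandatory arm has weight $1/(4s)$ in $\mathbf c$.
- One hidden vertex of weight $1/4$ has sure edges from all base arms.
- Weight $1/4$ is split evenly among $2^{k-1}$ hidden vertices, indexed by the odd subsets $Y\subseteq H$. Vertex $Y$ has sure edges from $Y$, and independent edges of probability $1/2$ from $V\setminus H$.
- The remaining weight is on an isolated hidden vertex.

In the null network, the vertices of the third kind have independent edges of probability $1/2$ from all of $V$. In every network, nonempty super arms have means in $[1/4,3/4]$.

A uniform odd subset of $H$ is uniform when restricted to any proper subset of $H$. Writing $Q=S\cap V$, we get
$$\mu_H(S)-\mu_0(S)=2^{-|Q|-2}\,\mathbb 1\{H\subseteq Q\}.$$
In network $H$, the mandatory arms together with $H$ collect all attainable weight. Any other super arm either omits a mandatory arm and loses at least $1/(4s)$, or has $|Q|\le k$ and $Q\ne H$, and loses at least $2^{-k-2}$. An $\epsilon$-optimal answer thus identifies $H$.

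Let $M=\binom{|V|}{k}\ge6$. Summed over $H$, the divergence of one payoff from its null law is at most $\frac13\binom{|Q|}k4^{-|Q|}\le\frac13$. After $t$ rounds, the success probability averaged over $H$ is at most $1/M+\sqrt{t/(6M)}$. For this to reach $2/3$, we need $t\ge M$. ∎

## E Proof of Theorem 5

We bound $d_2(\xi)$ for $\xi=\epsilon/(60s)$. The argument combines the universe reduction of Babai et al. [1986] with a Chebyshev polynomial. Diakonikolas et al. [2025] use a similar combination to learn disjunctions from labeled data.

Let $h=\lceil N^{2/3}\rceil$. For $S\subseteq U\subseteq[N]$, define the event
$$E(S,U)=\{B:\ B\cap S=\emptyset,\ |B\cap U|>h\}.$$
Call it *large* if its probability under $\nu^*$ exceeds $\xi^2/4$. Draw $M=\lceil8N/\xi^2\rceil$ independent sets from $\nu^*$. They miss a given large event with probability at most $e^{-2N}$, and there are at most $3^N$ events. Hence some list of $M$ sets meets every large event. Fix such a list.

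Given $S$, start from $U=[N]$. While $E(S,U)$ is large, choose a listed set in this event and remove its elements from $U$. This keeps $S\subseteq U$ and ends within $N/h$ steps. As $S$ varies, the final $U$ takes at most $(M+1)^{N/h}$ values.

A rescaled Chebyshev polynomial $P$ of degree $k=O(\sqrt h\ln(2/\xi))$ has $P(0)=1$ and $|P|\le\xi/2$ on $[1,h]$. Consider the function
$$B\mapsto\mathbb 1\{|B\cap U|\le h\}\;P(|B\cap S|).$$
It is within $\xi/2$ of $\phi_S$ outside $E(S,U)$, and within $1$ on that event. As the event is not large, the $L^2$ distance is at most $\xi$.

For each $U$, these functions lie in a space of dimension at most $(N+1)^k$. It is spanned by $\mathbb 1\{|B\cap U|\le h\}$ times the monomials of degree at most $k$ in the indicators $\mathbb 1\{j\in B\}$. Therefore
$$\ln d_2(\xi)\le\frac Nh\ln(M+1)+k\ln(N+1)=O\big(N^{1/3}\ln^2(N/\xi)\big),$$
and the claim follows from the definition of $\tau$. ∎
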